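# Self-Concordance Determines When Bregman Extrapolation Needs No Safeguard

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman proximal gradient methods with extrapolation are analyzed under an inequality that must be tested at every iteration. We ask which property of the kernel allows this test to be dropped. Let $\beta$ bound the extrapolation parameters, $\Delta$ bound the initial objective gap, and $M_\psi\in[0,\infty]$ be the self-concordance constant of the kernel. For every smooth kernel in dimension at least two, the largest safe stepsize over all smooth adaptable problems is, as $\beta\to1$,

$$\frac{(1-\beta)^2}{2M_\psi^2\Delta}.$$

Below this threshold the test never fails, and an $\varepsilon$-stationary point is found in $\mathcal O(\varepsilon^{-2})$ iterations. The same holds with high probability for SAGA and SARAH, without assuming bounded iterates. Above it, there is a smooth objective on which an open set of initial points never approaches stationarity. For every nonquadratic kernel, failure also occurs on a relatively strongly convex objective with condition number at most five.

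## 1 Introduction

We study extrapolated methods for the composite problem

$$\min_{x\in\overline C}\ \Phi(x):=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^nf_i,$$

where $C\subset\mathbb R^d$ is open and convex, $f$ is smooth relative to a kernel $\psi$, and $h$ is weakly convex. These methods take a Bregman step of size $\eta$ from $\bar x_k=x_k+\beta_k(x_k-x_{k-1})$. Their analysis rests on the test

$$D_\psi(x_k,\bar x_k)\le q\,D_\psi(x_{k-1},x_k),\qquad (1+\eta\underline L)q<1, \tag{1}$$

where $\underline L$ measures the nonconvexity of $f$.

**Deterministic methods.** The Bregman proximal gradient method under relative smoothness was developed in [1, 2]. For a quadratic kernel, (1) is just a bound on $\beta_k$ [3]. For other kernels, Zhang et al. [4] and Mukkamala et al. [5] enforce it by backtracking. Lemma 4.1 of [5] guarantees (1) for small $\beta_k$ when the kernel has a positive symmetry coefficient. Recent accelerated methods use other auxiliary sequences but retain acceptance tests [6, 7]. The lower bound of [8] concerns rates for a worst-case kernel and does not decide convergence for a given kernel.

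**Stochastic methods.** Wang, Liu, Cui and Han [9] combined (1) with variance reduction in the BPSGE algorithm. Their complexity bound assumes bounded iterates. In their experiments they omit the test because of its cost, set $\beta_k=0.6\frac{k-1}{k+2}$, and observe convergence. Zhang [10] obtained variance reduction under a kernel conditioning assumption, for methods without this extrapolation step.

Table 1 compares the guarantees.

| Reference | Kernel | Gradient | Control of $\beta_k$ |
|---|---|---|---|
| [3] | quadratic | exact | explicit bound |
| [4] | general | exact | test (1) |
| [5] | strongly convex | exact | test (1), or small $\beta_k$ |
| [9] | strongly convex | stochastic | test (1) |
| This paper | self-concordant | exact or stochastic | any $\beta<1$, no test, sharp stepsize |

*Table 1: Conditions on extrapolation.*

Two questions remain. First, how large can the stepsize be when $\beta_k$ is close to one and the test is omitted? Second, does the test prevent a real failure, even on convex problems? Our contributions are as follows.

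- For self-concordant kernels, we give an explicit stepsize condition under which (1) holds automatically (Theorem 1).
- For every kernel in dimension $d\ge2$, we show that this condition is asymptotically exact, including its constant (Theorems 2 and 3).
- We show that only quadratic kernels tolerate all $\beta<1$ on relatively strongly convex problems (Theorem 4 and Corollary 1).

The known heavy-ball cycles [11, 12] are effects of a finite stepsize. Our counterexamples persist in the continuous-time limit.

Sections 2 and 3 fix the definitions and the algorithm. Section 4 states the results, Section 5 applies them to standard kernels, and Section 6 concludes.

## 2 Preliminary

**Definition 1 (kernel).** A kernel is a proper, lower semicontinuous, convex function $\psi$ with $\operatorname{dom}\partial\psi=\operatorname{int}\operatorname{dom}\psi=C$. We require $\psi\in C^\infty(C)$ and $H(x):=\nabla^2\psi(x)\succ0$. We write

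$$D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle,\qquad \|v\|_x^2=\langle H(x)v,v\rangle.$$

The norm dual to $\|\cdot\|_x$ is $\|\cdot\|_x^*$, and $|\cdot|$ is the Euclidean norm.

**Definition 2 (self-concordance constant).**

$$M_\psi=\sup_{x\in C,\ v\ne0}\frac{\nabla^3\psi(x)[v,v,v]}{2\|v\|_x^3}\in[0,\infty].$$

The kernel is self-concordant if $M_\psi<\infty$. It is quadratic exactly when $M_\psi=0$.

Let $\omega(s)=s-\log(1+s)$. Suppose $M_\psi\le M$ with $0<M<\infty$. For $x\in C$ and $s=M\|y-x\|_x$, we have [13, Section 5.1]

$$s<1\ \Longrightarrow\ y\in C\ \text{ and }\ (1-s)^2H(x)\preceq H(y)\preceq(1-s)^{-2}H(x), \tag{2}$$

$$M^2D_\psi(y,x)\ge\omega(s). \tag{3}$$

These facts are usually stated under the assumption $\operatorname{dom}\psi=C$, which is automatic here. Indeed, the Hessian bound along a segment in $C$ uses only Definition 2. A boundary point $z$ with $M\|z-x\|_x<1$ would therefore be approached with bounded gradients and would belong to $\operatorname{dom}\partial\psi$. Hence $M\|z-x\|_x\ge1$ for all $x\in C$, and two integrations along a segment ending at $z$ give $\psi(z)=\infty$.

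**Definition 3 (smooth adaptable [5]).** A function $f\in C^2(C)$ is $(\bar L,\underline L)$-smooth adaptable if $-\underline LH\preceq\nabla^2f\preceq\bar LH$ on $C$, where $\bar L>0$ and $\underline L\ge0$.

**Definition 4 (stationarity).** Put $\mathcal R(x)=\inf\{\|w\|_x^*:w\in\partial\Phi(x)\}$. A point is $\varepsilon$-stationary if $\mathcal R(x)\le\varepsilon$.

On compact subsets of $C$, $\mathcal R$ is equivalent to $\operatorname{dist}(0,\partial\Phi)$.

## 3 Algorithm

**Assumption 1.**

- $f$ is $(\bar L,\underline L)$-smooth adaptable.
- $h$ is proper and lower semicontinuous, and $h+\alpha\psi$ is convex on $C$ for some $\alpha\ge0$.
- $\Phi_*:=\inf_C\Phi>-\infty$, and $x_0\in C$ satisfies $\Phi(x_0)-\Phi_*\le\Delta$, where $\Delta>0$.

> **Algorithm 1: BPSGE without the test**
>
> Fix $\eta>0$, $\beta\in[0,1)$ and a sequence $\beta_k\in[0,\beta]$. Set $x_{-1}=x_0$. For $k=0,1,\dots$:
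>
> 1. Set $\bar x_k=x_k+\beta_k(x_k-x_{k-1})$.
> 2. Compute an estimate $g_k$ of $\nabla f(\bar x_k)$.
> 3. Set $x_{k+1}=\arg\min_{x\in C}\{h(x)+\langle g_k,x\rangle+\eta^{-1}D_\psi(x,\bar x_k)\}$.

We do not assume that $\bar x_k\in C$ or that the minimizer exists. Both will be proved. We abbreviate

$$D_k=D_\psi(x_{k-1},x_k),\quad \ell_k=\|x_k-x_{k-1}\|_{x_k},\quad \zeta_k=g_k-\nabla f(\bar x_k),\quad e_k=\|\zeta_k\|_{x_k}^*.$$

Let $\mathcal F_k$ be the history before $g_k$ is sampled, and let $\mathbb E_k$ be the corresponding conditional expectation. Through the end of Section 4.1, fix a finite $M>0$ with $M\ge M_\psi$. The next definition is a summed, local-norm version of those in [9, 14].

**Definition 5 (locally variance reduced).** An estimator is locally variance reduced with constants $V\ge0$ and $\bar r\in(0,\frac12]$ if

$$\mathbb E\sum_kI_ke_k^2\le V\,\mathbb E\sum_kI_k\ell_k^2$$

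for every nonincreasing sequence of $\mathcal F_k$-measurable indicators $I_k$ such that, on $\{I_k=1\}$, $x_k$ is defined and $M\ell_k\le\bar r$.

The exact gradient has $V=0$ and $\bar r=\frac12$.

**Proposition 1.** Let each $f_i$ be $(L,L)$-smooth adaptable, and let $B_k$ be a uniformly sampled subset of $b$ indices. The following estimators, initialized with exact gradients at $x_0$, are locally variance reduced with $\bar r=\tau/16$.

- **SAGA [15].** Here $g_k=\frac1b\sum_{i\in B_k}(\nabla f_i(\bar x_k)-g_k^i)+\frac1n\sum_ig_k^i$, and the table entries $g_k^i$ with $i\in B_k$ are then replaced by $\nabla f_i(\bar x_k)$. The constants are $\tau=b/n$ and $V=240L^2/(b\tau^2)$.
- **SARAH [16].** Here $g_k=\nabla f(\bar x_k)$ with probability $\tau\in(0,1]$. Otherwise $g_k=g_{k-1}+\frac1b\sum_{i\in B_k}(\nabla f_i(\bar x_k)-\nabla f_i(\bar x_{k-1}))$. The constant is $V=80L^2/(b\tau)$.

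## 4 Convergence Analysis

The proofs are in the appendix.

### 4.1 Convergence Without the Test

The test passes whenever the last step is short in the local norm.

**Lemma 1.** If $M\ell_k\le r<1$ and $q:=\beta/(1-\beta r)\le1$, then $\bar x_k\in C$ and $D_\psi(x_k,\bar x_k)\le qD_k$.

Choose $r\in(0,\bar r]$ and $\delta\in(0,1]$, put $q=\beta/(1-\beta r)$, and impose

$$\eta\bar L\le\tfrac12,\qquad \sigma:=1-\eta\alpha-(1+\eta\underline L)q>0,\qquad(1+\delta)M^2\eta\Delta\le(1-\eta\alpha)\,\omega(r). \tag{4}$$

Following [4, 5], we use the Lyapunov sequence

$$\Psi_k=\eta(\Phi(x_k)-\Phi_*)+(1-\eta\alpha)D_k.$$

**Lemma 2.** Suppose Assumption 1 and (4) hold. If $M\ell_k\le r$ and $M\eta e_k\le\frac18$, then $x_{k+1}$ is well defined and

$$\Psi_{k+1}\le\Psi_k-\frac\sigma2D_k+\frac{10\eta^2}{\sigma}e_k^2.$$

A bound on $\Psi_{k+1}$ in turn keeps the next step short, which closes an induction.

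**Theorem 1.** Suppose Assumption 1 and (4) hold and the estimator is locally variance reduced. With probability at least $1-120V\eta^2/(\delta\sigma^2)$, the following statements hold.

1. All iterates are well defined, $\Phi(x_k)\le\Phi_*+2\Delta$, and (1) holds for every $k$.
2. $\sum_kD_k\le4\eta\Delta/\sigma$.
3. For an absolute constant $c_0$,
$$\sum_{k\ge1}\mathcal R(x_k)^2\le\frac{c_0(1+\eta\underline L)^2\Delta}{\eta\sigma}.$$

In particular, on this event an $\varepsilon$-stationary point occurs within $\mathcal O(\varepsilon^{-2})$ iterations.

### 4.2 The Exact Threshold

From now on the kernel is arbitrary and gradients are exact, as they are for SAGA and SARAH when $n=1$. We use the time scaling of [17] and put $v_k=(x_k-x_{k-1})/\sqrt\eta$.

**Lemma 3.** Let $h=0$ and let $f$ be smooth. If $(x_k,v_k)$ lies in a fixed compact subset of $C\times\mathbb R^d$ and $\eta$ is small, then the step is well defined and

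$$v_{k+1}=\beta_kv_k-\sqrt\eta\,H(x_k)^{-1}\nabla f(x_k)+O(\eta),\qquad x_{k+1}=x_k+\sqrt\eta\,v_{k+1}. \tag{5}$$

This is uniform over $\beta_k\in[0,1]$ and over locally $C^2$-bounded families of $f$. If instead $f=0$ and $h$ is smooth and convex on $C$, then (5) holds with $\nabla h$ in place of $\nabla f$.

For $\beta_k=1-\gamma\sqrt\eta$, the method is thus a consistent discretization of

$$\dot x=v,\qquad \dot v=-\gamma v-H(x)^{-1}\nabla f(x). \tag{6}$$

When $d\ge2$, the field $H^{-1}\nabla f$ need not be a gradient. Such fields are called curl forces in [18]. Along (6),

$$\frac{d}{dt}\Big(f(x)+\frac12\|v\|_x^2\Big)=-\gamma\|v\|_x^2+\frac12\nabla^3\psi(x)[v,v,v].$$

The kernel can therefore supply more energy than friction removes once the speed exceeds $\gamma/M_\psi$. Reaching that speed requires a drop of about $\gamma^2/(2M_\psi^2)$ in $f$. We build a closed track on which this gain pays for a slow return.

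Call a run **trapped** if its iterates are well defined and remain in a compact subset of $C$ that contains no stationary point.

**Theorem 2.** Let $d\ge2$, and let $\Delta,\theta>0$ satisfy $2M_\psi^2\Delta\theta>1$. There are a smooth adaptable $f\in C^\infty(C)$ and a nonempty open set $U\subset C$, with $f-\inf f<\Delta$ on $U$, such that the following holds. For all $\beta$ sufficiently close to one, Algorithm 1 with $h=0$ and $\eta=\theta(1-\beta)^2$ is trapped from every $x_0\in U$. This holds both for $\beta_k\equiv\beta$ and for $\beta_k=\beta\frac{k-1}{k+2}$, $k\ge1$.

Call a stepsize **safe** for $(\beta,L,\Delta)$ if the iterates are well defined and $\inf_k\mathcal R(x_k)=0$ for every schedule $\beta_k\in[0,\beta]$ and every instance of Assumption 1 with $\bar L,\underline L,\alpha\le L$. Let $\eta^*(\beta,L,\Delta)$ be the supremum of all $\bar\eta\ge0$ such that every stepsize in $(0,\bar\eta)$ is safe.

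**Theorem 3.** For every kernel in dimension $d\ge2$ and every $\Delta>0$,

$$\lim_{L\to\infty}\liminf_{\beta\to1}\frac{\eta^*(\beta,L,\Delta)}{(1-\beta)^2}
=\lim_{L\to\infty}\limsup_{\beta\to1}\frac{\eta^*(\beta,L,\Delta)}{(1-\beta)^2}
=\frac1{2M_\psi^2\Delta},$$

with $1/0=\infty$ and $1/\infty=0$. The lower bound holds for each fixed $L>0$. Moreover, if $\eta=\theta(1-\beta)^2$ and $2M_\psi^2\Delta\theta<1$, then for any fixed locally variance reduced estimator the conclusions of Theorem 1 hold with probability $1-O((1-\beta)^2)$.

### 4.3 Failure on Strongly Convex Problems

The track in Theorem 2 is nonconvex. For convex objectives we use a $1{:}2$ resonance at the minimizer. The third derivative of the kernel allows both resonant modes to grow at once, as in Cherry's classical example [19]. A quartic term in the objective then stabilizes the oscillation.

**Theorem 4.** Let $d\ge2$ and $0<m<M_\psi$. For every sufficiently large $\theta$, there are a function $f\in C^\infty(C)$ with a minimizer in $C$ and a nonempty open set $U\subset C$ such that

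$$0.9\,H\preceq\nabla^2f\preceq4.5\,H\ \text{ on }C,\qquad f-\min f\le\frac{2500}{m^2\theta}\ \text{ on }U,$$

and the following holds. For all $\beta$ sufficiently close to one, Algorithm 1 with $h=0$, $\beta_k\equiv\beta$ and $\eta=\theta(1-\beta)^2$ is trapped from every $x_0\in U$. The same is true when this function is used as $h$ and the smooth part is zero.

**Corollary 1.** Let $d\ge2$.

1. The kernel is quadratic if and only if there is $c>0$ with the following property. For all constant $\beta_k\equiv\beta<1$ and all $\eta\le c/\bar L$, the method with $h=0$ converges, from every initial point, to the minimizer of every relatively strongly convex, $(\bar L,0)$-smooth adaptable $f$ that has a minimizer in $C$.
2. For all $L,\Delta>0$, the lower and upper limits of $\eta^*/(1-\beta)^2$ as $\beta\to1$ lie between $1/(2M_\psi^2\Delta)$ and $2500/(M_\psi^2\Delta)$. This remains true if only convex problems are admitted. In particular, these limits are positive if and only if the kernel is self-concordant.

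## 5 Examples

### 5.1 Graph Regularized NMF

For a data matrix $X$ and a graph Laplacian $\mathcal L$, consider the problem used in [9],

$$\min_{Y,Z\ge0}\ f(Y,Z)=\tfrac12\|X-YZ\|_F^2+\tfrac{\mu_0}2\operatorname{Tr}(Y^\top\mathcal LY).$$

With $x=(Y,Z)$, its kernel is $\psi=\frac34|x|^4+\frac c2|x|^2$, where $c=\|X\|_F+\mu_0\|\mathcal L\|_F$. For $|v|=1$ and $s=\langle x,v\rangle$,

$$\nabla^3\psi(x)[v,v,v]=18s,\qquad\|v\|_x^2=c+3|x|^2+6s^2\ge c+9s^2,$$

with equality when $x$ is parallel to $v$. Hence

$$M_\psi=\max_s\frac{9s}{(c+9s^2)^{3/2}}=\frac2{\sqrt3\,c},$$

and the threshold for this kernel is $3c^2(1-\beta)^2/(8\Delta)$.

The second derivative of $f$ in a unit direction has absolute value at most $\frac32|x|^2+c$, so we may take $\bar L=\underline L=1$ and $\alpha=0$. Suppose $\Phi(x_0)\le c^2/2$, which holds for any feasible point no worse than the zero factorization. Take

$$\beta=0.6,\qquad\eta=\delta=\tfrac18,\qquad r=\tfrac12.$$

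Then $\sigma=1/28$ and $(1+\delta)M_\psi^2\eta\Delta=3/32<\omega(1/2)$. Thus, with exact gradients and stepsize $1/8$, the untested schedule $0.6\frac{k-1}{k+2}$ of [9] passes (1) forever, for all data and dimensions.

This guarantee cannot come from the kernel alone. For $x_{k-1}=0$, $\beta_k=0.6$ and $|x_k|\to\infty$, the ratio $D_\psi(x_k,\bar x_k)/D_k$ tends to $1.4256$.

### 5.2 Entropy Kernels

The Burg kernel $-\sum_i\log x_i$ has $M_\psi=1$, so its threshold is $(1-\beta)^2/(2\Delta)$. Under (4) and with exact gradients, extrapolation never leaves the positive orthant.

The Shannon kernel $\sum_ix_i\log x_i$ has $M_\psi=\infty$. For $d\ge2$, no positive multiple of $(1-\beta)^2/\Delta$ is safe as $\beta\to1$.

## 6 Conclusion

The self-concordance constant of the kernel determines the stepsize at which extrapolation can run without a test. Outside the quadratic case, failure beyond this scale occurs even on well-conditioned convex problems. The exact constant is asymptotic in $\beta$. For convex problems we have only located it between $1/2$ and $2500$. Our results also leave open the unscaled schedule $\beta_k=\frac{k-1}{k+2}$.

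## Appendix A: Mathematical Proofs

We repeatedly use that $-aH(x)\preceq S\preceq aH(x)$ implies $\|Sv\|_x^*\le a\|v\|_x$.

### A.1 Proof of Proposition 1

Work on $\{I_k=1\}$ with $k\ge1$. By (2), both $\bar x_k$ and $\bar x_{k-1}$ satisfy $M\|\cdot-x_k\|_{x_k}\le\frac1{16}+\frac1{15}<0.13$. Hence $H\preceq\frac43H(x_k)$ on the segment joining them. Also $\|\bar x_k-\bar x_{k-1}\|_{x_k}\le2\ell_k+\frac{16}{15}\ell_{k-1}$. Therefore

$$\big(\|\nabla f_i(\bar x_k)-\nabla f_i(\bar x_{k-1})\|_{x_k}^*\big)^2\le S_k:=10L^2(\ell_k^2+\ell_{k-1}^2).$$

Changing the base point from $x_{k-1}$ to $x_k$ multiplies a squared dual norm by at most $(1-\tau/16)^{-2}\le1+\tau/7$.

For SAGA, put

$$A_k=\frac1{bn}\sum_i\big(\|\nabla f_i(\bar x_k)-g_k^i\|_{x_k}^*\big)^2,$$

and let $\Gamma_{k+1}$ be the same expression with $g_{k+1}^i$ in place of $g_k^i$. For SARAH, put $A_k=(\|\zeta_{k-1}\|_{x_k}^*)^2+S_k/b$ and $\Gamma_{k+1}=e_k^2$. In both cases set $A_0=0$.

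The variance of a minibatch mean is at most $1/b$ times the second moment of one sample. Thus

$$\mathbb E_ke_k^2\le A_k,\qquad\mathbb E_k\Gamma_{k+1}\le(1-\tau)A_k,\qquad A_k\le(1+\tfrac34\tau)\Gamma_k+V_1(\ell_k^2+\ell_{k-1}^2).$$

For SARAH, $V_1=10L^2/b$. For SAGA, $V_1=30L^2/(b\tau)$, by Young's inequality with weights $1+\tau/2$ and $1+2/\tau$.

Since $I_k\le I_{k-1}$,

$$\mathbb E[I_kA_k]\le(1-\tau/4)\,\mathbb E[I_{k-1}A_{k-1}]+V_1\mathbb E[I_k\ell_k^2+I_{k-1}\ell_{k-1}^2].$$

Summation gives the claim with $V=8V_1/\tau$. ∎

### A.2 Proof of Lemma 1

Let $v=x_k-x_{k-1}$ and $s=M\ell_k$. By (2), $\bar x_k\in C$ and

$$M^2D_\psi(x_k,\bar x_k)=M^2\int_0^{\beta_k}t\|v\|_{x_k+tv}^2\,dt\le\int_0^{\beta s}\frac{u\,du}{(1-u)^2}=\omega\Big(\frac{\beta s}{1-\beta s}\Big).$$

The function $\omega$ is increasing and convex with $\omega(0)=0$. By (3), the last term is at most $\omega(qs)\le q\,\omega(s)\le qM^2D_k$. ∎

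### A.3 Proof of Lemma 2

Condition (4) gives $q<1$, so Lemma 1 applies. Put $y=\bar x_k$. By (2), $\|\zeta_k\|_y^*\le2e_k$, so $s:=2M\eta\|\zeta_k\|_y^*\le\frac12$. The update minimizes

$$P(x)=\eta h(x)+\eta f(y)+\eta\langle g_k,x-y\rangle+D_\psi(x,y).$$

Let $t=M\|x-y\|_y$. Smooth adaptability, $\eta\bar L\le\frac12$ and (3) give

$$P(x)\ge\eta\Phi(x)+\frac{\omega(t)-st}{2M^2}\ge\eta\Phi(x)-8\eta^2e_k^2.$$

The second inequality uses $\sup_{t\ge0}(st-\omega(t))=-s-\log(1-s)\le s^2$.

The first inequality shows that $P$ is coercive. It is also lower semicontinuous and infinite outside $C$, and $P-(1-\eta\alpha)\psi$ is convex on $C$. Hence it has a unique minimizer $x_{k+1}\in C$, and

$$P(x_{k+1})+(1-\eta\alpha)D_{k+1}\le P(x_k)\le\eta\Phi(x_k)+(1+\eta\underline L)qD_k+\eta e_k\ell_k.$$

Since $\omega(t)\ge t^2/3$ on $[0,\frac12]$, (3) gives $\ell_k^2\le3D_k$. Consequently

$$\eta e_k\ell_k\le\frac\sigma2D_k+\frac{3\eta^2}{2\sigma}e_k^2.$$

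Combine these inequalities and use $8+3/(2\sigma)\le10/\sigma$. ∎

### A.4 Proof of Theorem 1

Set $B=\delta\sigma\Delta/(10\eta)$ and $I_0=1$. Let $I_{k+1}=1$ exactly when $I_k=1$ and $\sum_{j\le k}e_j^2\le B$. We show by induction that, on $\{I_k=1\}$, $x_k$ is defined and

$$\Psi_k+\frac\sigma2\sum_{j<k}D_j\le\eta\Delta+\frac{10\eta^2}\sigma\sum_{j<k}e_j^2\le(1+\delta)\eta\Delta. \tag{7}$$

This is clear for $k=0$. If it holds at $k$, then (3) and (4) give $\omega(M\ell_k)\le M^2D_k\le\omega(r)$, so $M\ell_k\le r$. If also $I_{k+1}=1$, then

$$(M\eta e_k)^2\le M^2\eta^2B\le\omega(\tfrac12)/10<\tfrac1{64}.$$

Lemma 2 now gives (7) at $k+1$.

Because $\Psi_k\ge\sigma D_k$, (7) implies the pathwise bounds

$$\sum_kI_kD_k\le\frac{4\eta\Delta}\sigma,\qquad\sum_kI_k\ell_k^2\le\frac{12\eta\Delta}\sigma.$$

If some $I_k$ vanishes, then $\sum_kI_ke_k^2>B$. By Definition 5 and Markov's inequality, this has probability at most $12V\eta\Delta/(\sigma B)=120V\eta^2/(\delta\sigma^2)$. On the complementary event, statements 1 and 2 follow from (7) and Lemma 1.

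For statement 3, put $\varphi=\psi-\eta f$, so that $0\preceq\nabla^2\varphi\preceq(1+\eta\underline L)H$. Optimality of the update gives

$$-\zeta_k+\eta^{-1}\big(\nabla\varphi(\bar x_k)-\nabla\varphi(x_{k+1})\big)\in\partial\Phi(x_{k+1}).$$

Integrate $\nabla^2\varphi$ over $[\bar x_k,x_k]$ and $[x_k,x_{k+1}]$, and apply (2) with $s\le\frac12$. This yields

$$\mathcal R(x_{k+1})\le2e_k+8\eta^{-1}(1+\eta\underline L)(\ell_k+\ell_{k+1}).$$

Square and sum, using $\sum e_k^2\le B$ and $\sum\ell_k^2\le12\eta\Delta/\sigma$. ∎

### A.5 Proof of Lemma 3

For small $\eta$, the point $\bar x_k=x_k+\sqrt\eta\,\beta_kv_k$ stays in a compact subset of $C$. In the two cases, the optimality equation is respectively

$$\nabla\psi(x)=\nabla\psi(\bar x_k)-\eta\nabla f(\bar x_k),\qquad\nabla\psi(x)+\eta\nabla h(x)=\nabla\psi(\bar x_k).$$

The implicit function theorem gives a solution

$$x=\bar x_k-\eta H(\bar x_k)^{-1}\nabla\Phi(\bar x_k)+O(\eta^2).$$

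By strict convexity it is the unique minimizer. Replacing $\bar x_k$ by $x_k$ in the second term costs $O(\eta^{3/2})$, which gives (5). ∎

### A.6 Proof of Theorem 2

We construct a saddle-node on an invariant circle of (6), a standard configuration [20], and then tilt $f$ to remove the equilibrium. The passage to discrete time through a Lyapunov function follows the idea of [21].

**Step 1: the track.** Put $\gamma=\theta^{-1/2}$. By hypothesis, there are $x^\circ\in C$, a vector $e$ and $m>0$ with

$$\|e\|_{x^\circ}=1,\qquad\nabla^3\psi(x^\circ)[e,e,e]=2m,\qquad\frac{\gamma^2}{2m^2}<\Delta.$$

Let $c:\mathbb R/S\mathbb Z\to C$ parametrize a small Euclidean circle at constant speed, with $c(s_1)=x^\circ$ and $c'(s_1)=e$ for some $s_1\ne0$. Put

$$p=c(0),\qquad a(s)=\|c'\|_{c}^2,\qquad b(s)=\tfrac12\nabla^3\psi(c)[c',c',c'].$$

Thus $a(s_1)=1$ and $b(s_1)=m$.

Fix a smooth periodic $u_0$ that is positive away from $0$ and equals $s^2$ near $0$. Let $\chi_\rho$ be smooth with values in $[0,1]$, equal to one for $|s-s_1|\le\rho$ and zero for $|s-s_1|\ge\rho+\rho^2$. Define the speed profile $u$ by

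$$\tilde u=\chi_\rho+\rho^2u_0,\qquad u=\lambda\tilde u,\qquad\lambda=\gamma\,\frac{\oint a\tilde u}{\oint b\tilde u^2}.$$

Then $\lambda\to\gamma/m$ as $\rho\to0$, and $\oint(bu^2-\gamma au)=0$. Hence the following functions are smooth and periodic:

$$F(s)=-\tfrac12au^2+\int_0^s(bu^2-\gamma au),\qquad G(s)=-uH(c)\big[(u'+\gamma)c'+uc''\big].$$

From $a'=2b+2\langle H(c)c'',c'\rangle$ we obtain $F'=\langle G,c'\rangle$. Since $c'$ and $c''$ are linearly independent, $G(s)\ne0$ for $s\ne0$.

The integral in $F$ is $O(\rho)$, so $\min F\to-\gamma^2/(2m^2)$. Fix $\rho$ small enough that $\lambda>0$, $\chi_\rho$ vanishes near $0$, and $\min F>-\Delta$.

**Step 2: the objective.** Write points near the circle as $c(s)+y$ with $y\perp c'(s)$. We identify $y$ with a vector in $\mathbb R^{d-1}$ through a smooth orthonormal frame. Let $G^\perp$ be the normal component of $G$ in this frame, and set

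$$f_0=F(s)+\langle G^\perp(s),y\rangle+\tfrac12|y|^2.$$

Then $\nabla f_0(c(s))=G(s)$. Using a cutoff supported in a thin tube, extend $f_0$ to $C$ as a convex combination with $D_\psi(\cdot,p)\ge0$, without changing it near the circle. The extension satisfies $f_0(p)=0$ and $\inf f_0>-\Delta$. It is smooth adaptable, because it differs from $D_\psi(\cdot,p)$ by a smooth compactly supported function.

By the definition of $G$, the curve $\Lambda=\{(c(s),u(s)c'(s))\}$ is invariant under (6) for $f_0$, and the motion on it is $\dot s=u(s)$.

**Step 3: attraction.** Near $\Lambda$, use the coordinates $s$ and $w=(y,\,v-u(s)c'(s))\in\mathbb R^{2d-1}$. Invariance gives

$$\dot s=u(s)+O(|w|),\qquad\dot w=B(s)w+O(|w|^2).$$

Since $G=O(s^2)$ and $F=O(s^3)$, the Hessian $\nabla^2f_0(p)$ is positive semidefinite of rank $d-1$. The eigenvalues of (6) at $(p,0)$ are the roots of $z^2+\gamma z+\mu=0$, where $\mu$ ranges over the eigenvalues of $H(p)^{-1}\nabla^2f_0(p)$. Exactly one root is zero, and the others have negative real part. In the coordinates $(s,w)$, the Jacobian is block triangular with diagonal blocks $u'(0)=0$ and $B(0)$. Thus $B(0)$ is Hurwitz.

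There are therefore $P\succ0$, constants $\kappa,K>0$ and an open interval $J\ni0$ such that $PB+B^\top P\preceq-3\kappa P$ on $J$ and $PB+B^\top P\preceq KP$ everywhere. Choose $K'$ with $K'u\ge K+3\kappa$ outside $J$. Since $u=O(s^2)$, a sufficiently narrow standard mollifier $\varrho$ at $0$ is supported in $J$ and satisfies $K'S\varrho u\le\kappa$.

Let $\chi$ be a primitive of $K'(1-S\varrho)$. It is periodic. The function $\mathcal V=e^{-\chi(s)}w^\top Pw$ satisfies

$$\dot{\mathcal V}\le-2\kappa\mathcal V+O(|w|^3).$$

Hence $\dot{\mathcal V}\le-\kappa\mathcal V$ on the compact neighborhood $N=\{\mathcal V\le\nu\}$ of $\Lambda$, for all small $\nu>0$.

**Step 4: removing the stationary point.** Take $\varphi\in C_c^\infty(C)$ equal to the coordinate $s$ near $p$, and put $f=f_0-\iota\varphi$ with $\iota>0$. A stationary point near $p$ must satisfy

$$y=-G^\perp(s),\qquad F'(s)-\langle(G^\perp)'(s),G^\perp(s)\rangle=\iota.$$

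The left side of the second equation is $-\gamma a(0)\lambda\rho^2s^2+O(s^3)$, which is nonpositive for small $s$. So a fixed neighborhood of $p$ contains no stationary point for any $\iota>0$. On the rest of the circle, $\nabla f_0=G\ne0$. We can thus fix $\nu$ so that, for all small $\iota>0$, the projection of $N$ to $C$ contains no stationary point of $f$.

**Step 5: the iterates.** Let $z_k=(x_k,v_k)$ and $\gamma_k=(1-\beta_k)/\sqrt\eta$. If $z_k\in N$ and $|\gamma_k-\gamma|\le1$, then (5) and Taylor's formula give

$$\mathcal V(z_{k+1})\le(1-\kappa\sqrt\eta)\mathcal V(z_k)+c_1\sqrt\eta\,\big(\sqrt\eta+\iota+|\gamma_k-\gamma|\big),$$

with $c_1$ independent of small $\eta$ and $\iota$. Hence there is $\kappa_1\in(0,1)$ such that a step preserves $N$ whenever each of $\sqrt\eta$, $\iota$ and $|\gamma_k-\gamma|$ is at most $\kappa_1$.

For both schedules, $|\gamma_k-\gamma|\le3/(k\sqrt\eta)$. So $N$ is preserved once $k\sqrt\eta\ge T:=3/\kappa_1$.

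For the earlier steps, put $E_k=|x_k-p|+|v_k|$. Since $\nabla f_0(p)=0$ and $0\le\beta_k\le1$, (5) gives, while $z_k\in N$,

$$E_{k+1}\le(1+c_2\sqrt\eta)E_k+c_2\sqrt\eta\,(\iota+\sqrt\eta).$$

Thus $E_k\le e^{c_2(T+1)}(|x_0-p|+\iota+\sqrt\eta)$ for $k\sqrt\eta\le T+1$.

The point $(p,0)$ is interior to $N$. Fix $\iota$ and a ball $U$ around $p$ small enough that $f-\inf f<\Delta$ on $U$ and that the last bound keeps $z_k$ in $N$ for all small $\eta$. Then $z_k\in N$ for every $k$, so the run is trapped. ∎

### A.7 Proof of Theorem 3

Suppose $2M_\psi^2\Delta\theta<1$. Choose $M>0$ with $M\ge M_\psi$, and $\delta,\rho\in(0,1)$ with $2(1+\delta)M^2\Delta\theta<\rho^2$. Put $r=\rho(1-\beta)$. For fixed $L$, uniformly over $\eta\le\theta(1-\beta)^2$,

$$\sigma=(1-\rho+o(1))(1-\beta),\qquad\omega(r)=\big(\tfrac12\rho^2+o(1)\big)(1-\beta)^2.$$

Hence (4) holds for $\beta$ near one. Theorem 1 gives the lower bound. It also gives the probability estimate, because $\eta^2/\sigma^2=O((1-\beta)^2)$.

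If $2M_\psi^2\Delta\theta>1$, Theorem 2 shows that $\theta(1-\beta)^2$ is not safe for all large $L$ and all $\beta$ near one. This gives the upper bound. ∎

### A.8 Proof of Theorem 4

**Step 1: normalization.** Choose a point and a direction at which the ratio in Definition 2 exceeds $m$. The method is invariant under affine changes of variables and under adding an affine function to $\psi$. We may therefore assume that the point is $0$, with $\psi(0)=0$, $\nabla\psi(0)=0$ and $H(0)=I$.

Let $T=\nabla^3\psi(0)$, so that $T[e,e,e]>2m$ for some unit vector $e$. Along a half great circle $u$ from $-e$ to $e$, the value $T[u,u,u]$ increases by more than $4m$, and its derivative is $3T[u,u,u']$. Hence, in a suitable orthonormal basis,

$$\lambda:=T_{112}>\frac{4m}{3\pi}.$$

**Step 2: the objective.** Put $(\Omega_1,\dots,\Omega_d)=(1,2,\frac32,\dots,\frac32)$ and $A=\operatorname{diag}(\Omega_j^2)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-2]$ and zero on $[-1,\infty)$. Set

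$$Q(x)=\tfrac12x^\top(A-I)x\;\chi(R^{-1}\log|x|).$$

Its Hessian is $\chi\cdot(A-I)+O(1/R)$, and its support shrinks to $0$ as $R\to\infty$. Fix $R$ so large that $Q\in C_c^\infty(C)$ and $-0.05H\preceq\nabla^2Q\preceq3.4H$.

Choose $W\in C_c^\infty(\mathbb R^d)$ such that, for $|\xi|\le10$,

$$W(\xi)=-\frac1{6\lambda}T[\xi,\xi,\xi]+W_1(\xi),\qquad W_1(\xi)=\frac{11}5\xi_1^2\xi_2-\frac15\xi_2^4.$$

With $\gamma=\theta^{-1/2}$ and $\mu=40\gamma/9$, define

$$f(x)=\psi(x)+Q(x)+\lambda^{-2}\mu^3W(\lambda x/\mu).$$

The last term has Hessian $O(\mu)$ and support of diameter $O(\mu)$. For large $\theta$, therefore, $0.9H\preceq\nabla^2f\preceq4.5H$. The only stationary point is $0$, and $f(0)=0$.

Substituting $x=\mu\xi/\lambda$ into (6) gives, for $|\xi|\le10$,

$$\ddot\xi+A\xi=\mu\Big(-\frac9{40}\dot\xi+\frac1\lambda T[\xi,A\xi,\cdot]-\nabla W_1(\xi)\Big)+O(\mu^2). \tag{8}$$

**Step 3: averaging.** Let $z_j=(\xi_j-i\dot\xi_j/\Omega_j)e^{-i\Omega_jt}$. Then

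$$\xi_j=\operatorname{Re}(z_je^{i\Omega_jt}),\qquad\dot z_j=-\frac i{\Omega_j}(\ddot\xi_j+\Omega_j^2\xi_j)e^{-i\Omega_jt}.$$

The resulting system is $4\pi$-periodic in $t$. A product $\xi_k\xi_l$ contributes to the average of equation $j$ only if $\Omega_j=|\Omega_k\pm\Omega_l|$. Apart from friction, the only contributing terms of (8) are therefore:

- in equation 1, $(5-\frac{22}5)\xi_1\xi_2=\frac35\xi_1\xi_2$;
- in equation 2, $(1-\frac{11}5)\xi_1^2+\frac45\xi_2^3=-\frac65\xi_1^2+\frac45\xi_2^3$.

The relevant Fourier coefficients of $\xi_1\xi_2$, $\xi_1^2$ and $\xi_2^3$ are $\frac14\bar z_1z_2$, $\frac14z_1^2$ and $\frac38|z_2|^2z_2$. In the slow time $3\mu t/20$, the averaged system is

$$z_1'=-\tfrac34z_1-i\bar z_1z_2,\qquad z_2'=-\tfrac34z_2+iz_1^2-i|z_2|^2z_2,\qquad z_j'=-\tfrac34z_j\quad(j\ge3). \tag{9}$$

**Step 4: an attracting circle reached from rest.** Put $r_j=|z_j|$ and $\phi=\arg z_2-2\arg z_1$. From (9),

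$$r_1'=-\tfrac34r_1+r_1r_2\sin\phi,\qquad r_2'=-\tfrac34r_2+r_1^2\sin\phi,\qquad\phi'=\Big(\frac{r_1^2}{r_2}+2r_2\Big)\cos\phi-r_2^2.$$

Thus $(r_1^2-r_2^2)'=-\frac32(r_1^2-r_2^2)$. On the invariant set $r_1=r_2=r>0$, divide the vector field by $r$. With dots denoting the new time in this step,

$$\dot r=r\sin\phi-\tfrac34,\qquad\dot\phi=3\cos\phi-r.$$

Eliminating $r$ gives

$$\ddot\phi+2\sin\phi\,\dot\phi+\Pi'(\phi)=0,\qquad\Pi(\phi)=\tfrac32\sin^2\phi-\tfrac34\phi.$$

Start from $z^\circ=(3,3,0,\dots,0)$, which corresponds to $\dot\xi=0$ in (8). Initially $\phi=\dot\phi=0$ and $\ddot\phi=\frac34$, so $\phi$ enters $(0,\pi/4)$. There the energy $\frac12\dot\phi^2+\Pi(\phi)$ has derivative $-2\sin\phi\,\dot\phi^2$, so it becomes and remains negative. Since $\Pi(0)=0$ and $\Pi(\pi/4)>0$, the angle never leaves this interval. Also $\dot\phi^2\le3\pi/8$, and hence $1<r=3\cos\phi-\dot\phi<4.1$. In particular, the time change is nondegenerate.

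By LaSalle's principle, the solution tends to $\phi_*=\pi/12$, $r_*=3\cos\phi_*$. The planar Jacobian there has trace $-2\sin\phi_*<0$ and determinant $3\cos2\phi_*>0$. The variables $r_1^2-r_2^2$ and $z_j$, $j\ge3$, obey stable linear equations. So this equilibrium corresponds to an asymptotically stable circle $\Lambda$ of (9), whose basin contains $z^\circ$.

**Step 5: the iterates.** Both $\Lambda$ and the orbit of $z^\circ$ lie in

$$\mathcal U=\{z:|z|<10,\ \operatorname{Re}(\bar z_1^2z_2)>0\}.$$

This set is invariant under $z_j\mapsto z_je^{i\Omega_jt}$, so it defines a fixed open set of states $(\xi,\dot\xi)$. None of these states has $\xi=0$, since $\bar z_1^2z_2$ would then be purely imaginary.

By asymptotic stability and continuous dependence, $\Lambda\cup\{z^\circ\}$ has a compact neighborhood $K$ with two properties under (9). Its forward orbit stays in a compact subset of $\mathcal U$. After some slow time $\Sigma$, it stays in a compact subset of $\operatorname{int}K$.

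We apply first-order periodic averaging [22, Section 2.8]. Consider $\dot z=\mu F(z,t)+O(\mu^2)$ with $F$ smooth and periodic in $t$. Its solutions are uniformly $O(\mu)$-close to those of the averaged system on intervals of length $O(1/\mu)$, provided the latter stay in a compact subset of the domain.

For small $\mu$, choose $t_\mu\in4\pi\mathbb N$ with $3\mu t_\mu/20\in[\Sigma,\Sigma+1]$. The rotating and fixed coordinates agree at times $0$ and $t_\mu$. Hence the flow of (6) maps $K$ into $\operatorname{int}K$ at time $t_\mu$, and stays in a compact subset of $\mathcal U$ until then.

Now fix $\mu$ and let $\beta\to1$. By (5) and the discrete Gronwall inequality, the iterates converge to this flow on bounded time intervals, uniformly over $K$. For $\beta$ near one, $\lceil t_\mu/\sqrt\eta\rceil$ steps therefore map $K$ into itself while staying in a compact subset of $\mathcal U$. Repeating this shows that every run starting in $K$ is trapped. By Lemma 3, the same argument covers the case in which $f$ is used as $h$.

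Finally, at $x^\circ=(\mu/\lambda)(3,3,0,\dots,0)$,

$$f(x^\circ)=\Big(\frac{45}2+O(\mu)\Big)\frac{\mu^2}{\lambda^2}\le\frac{250\pi^2+O(\mu)}{m^2\theta}<\frac{2500}{m^2\theta}.$$

Take $U$ to be a small ball around $x^\circ$. ∎

### A.9 Proof of Corollary 1

For a quadratic kernel, apply Theorem 1 with $\underline L=\alpha=0$. First choose $r$ so that $q<1$, and then choose $M>0$ small enough for (4). This gives statement 1 with $c=\frac12$. For a nonquadratic kernel, Theorem 4 gives trapped runs on one fixed objective with arbitrarily small $\eta$, so no such $c$ exists.

The lower bound in statement 2 is part of Theorem 3. For the upper bound, let $0<m<M_\psi$ and take the instance of Theorem 4 with zero smooth part. Put $\Delta'=2500/(m^2\theta)$. Replacing $(h,\eta)$ by $((\Delta/\Delta')h,\ \eta\Delta'/\Delta)$ leaves the iterates unchanged. The new instance is convex, has initial gap at most $\Delta$, and is admissible for every $L>0$. It is trapped at stepsize $2500(1-\beta)^2/(m^2\Delta)$. Letting $m\uparrow M_\psi$ completes the proof. ∎
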